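# A memory–communication law for Newton consensus

Claude

*Autonomous unpublished manuscript*

**Abstract:** This manuscript studies how much a network must remember about its Hessians to compute Newton steps with little communication. The local costs are strongly convex quadratics in $n$ variables, with fixed Hessians and changing linear terms. Each agent knows its own cost, and the network stores $S$ numbers computed in advance from all the Hessians. For exact steps with real-valued, continuously differentiable storage and messages, the optimal traffic between two agents is $\Theta(n+n^3/(S+n))$ numbers per step. The same law holds on each link of a tree, and a gradient iteration with a deadbeat gain attains it for $S\ge3n$. A second result covers arbitrary randomized digital schemes for two agents, with condition number $\kappa\ge4$ and accuracy $\varepsilon\le\kappa^{-2}$. If the $S$ stored bits satisfy $(S+n)\kappa^2\ln^2(n/\varepsilon)\le n^2$, the optimal traffic is $\Theta(n\sqrt\kappa\ln(1/\varepsilon))$ bits, the same as with no storage.

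**Keywords:** Newton consensus, distributed optimization, communication complexity, preconditioning.

## 1. INTRODUCTION

First-order methods for consensus optimization slow down as the condition number $\kappa$ grows. Newton consensus methods are meant to remove this dependence (Zanella et al., 2011; Tutunov et al., 2019). Guay (2020) proposed an economical design for costs with constant Hessians. In its model-based form, each agent keeps five vectors of length $n$, and no Hessian is exchanged or inverted. The convergence rate is assigned on a slow time scale, and the communication used on the fast time scale is not counted.

This raises a question about steady-state operation. In real-time optimization, a network solves problems with the same Hessians many times. It could exchange the Hessians once and store them. Can a much smaller summary of the other agents' curvature give the same performance?

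Two classes of lower bounds are related to this question. Communication bounds concern agents that begin with no information about each other. Exact computation with real messages was studied by Abelson (1980), and Luo and Tsitsiklis (1993) proved an $\Omega(n^2)$ bound for one entry of a matrix inverse in an algebraic model. Li et al. (2014) give quadratic bounds over finite fields. Bit bounds for optimization appear in Tsitsiklis and Luo (1987) and Ghadiri et al. (2024). The $\sqrt\kappa$ round bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) assume that messages lie in prescribed linear spans. Oracle bounds concern a single processor, either with unrestricted memory (Dereziński et al., 2026) or with limited memory (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). Neither class covers agents that know their own costs, send general messages, and share a preconditioner designed from all the Hessians.

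This study treats that setting and makes three contributions.

1. In exact arithmetic, $(2s+1)n$ stored numbers make a gradient iteration terminate in $\lceil n/s\rceil$ steps, whatever the condition number (Theorem 1).
2. This trade-off is optimal up to a constant. Every exact, continuously differentiable two-agent scheme with storage $S$ and traffic $C$ satisfies $(S+n)C\ge n^3/400$ (Theorem 2).
3. For randomized digital two-agent schemes with $\kappa\ge4$ and $\varepsilon\le\kappa^{-2}$, storage with $(S+n)\kappa^2\ln^2(n/\varepsilon)\le n^2$ saves at most a constant factor in traffic (Theorem 3).

The construction uses classical pole placement (Wonham, 1967). It is related to the block Krylov inverses of Eberly et al. (2006), and its trade-off resembles that of Hellman (1980). The main contribution is the pair of lower bounds. They use the fact that public discussion cannot increase conditional mutual information (Ahlswede and Csiszár, 1993), and conditionally independent copies as in Zhang and Yeung (1998). The treatment of stored data is similar in spirit to presampling (Unruh, 2007). The greedy subspace in Lemma 5 adapts the robust independence argument of Marsden et al. (2022).

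Section 2 defines the problem. Section 3 presents the deadbeat method, and Section 4 proves its optimality. Digital schemes are treated in Section 5 and consequences for networks in Section 6. Section 7 concludes.

## 2. PROBLEM DEFINITION

A connected network of $m$ agents minimizes $\sum_i f_i$, where

$$f_i(x)=\tfrac12x^TH_ix-c_i^Tx,\qquad x\in\mathbb R^n. \tag{1}$$

With $H=\sum_iH_i$, the minimizer $x^*=H^{-1}\sum_ic_i$ is the Newton step from the origin. A *run* is the computation of $x^*$ for one choice of the linear terms.

**Assumption 1.** The matrices $H_i$ are symmetric, positive definite, and the same in every run. Agent $i$ knows $H_i$ and $c_i$ exactly. Local computation and temporary storage during a run are unrestricted.

**Assumption 2.** Before the linear terms are revealed, the network stores data $\sigma$ computed from all the Hessians. This computation is free, and every agent can read $\sigma$.

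We define two classes of schemes for $m=2$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

### 2.1 Analog schemes

An *analog scheme* with storage $S$ and traffic $C$ is defined on a nonempty open set of Hessians and linear terms, which may be arbitrarily small. The map $\sigma(H_1,H_2)\in\mathbb R^S$ is continuously differentiable. The agents send $C$ real numbers in a fixed order. Each is a continuously differentiable function of the sender's $(H_i,c_i)$, of $\sigma$, and of the earlier messages. Agent 1 then outputs $x^*$ exactly, by a function of the same kind. Differentiability excludes packing many numbers into the digits of one.

### 2.2 Digital schemes

A *digital scheme* must handle all data with

$$I\preceq H_i\preceq\kappa I,\qquad |c_i|\le1.$$

The agents share a random seed. The string $\sigma\in\{0,1\}^S$ is any measurable function of the Hessians and the seed. The agents send at most $C$ bits, in any number of rounds, using arbitrary measurable rules. The seed, $\sigma$ and the earlier bits determine the next sender. For every input, agent 1 must output a point within distance $\varepsilon$ of $x^*$ with probability at least $2/3$.

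## 3. DEADBEAT NEWTON CONSENSUS

Consider the iteration

$$x_{t+1}=x_t-\Big(D+\sum_{j=1}^s\xi_j\zeta_j^T\Big)\sum_{i=1}^m\nabla f_i(x_t), \tag{2}$$

where $D$ is diagonal and $\xi_j,\zeta_j\in\mathbb R^n$.

**Theorem 1.** For every positive definite $H$ and every $s\in\{1,\dots,n\}$, there are gains for which (2), in exact arithmetic, reaches $x^*$ in $\lceil n/s\rceil$ iterations for all linear terms and initial points. Near any given $H$, the gains can be chosen analytic in $H$.

**Proof.** Take $D=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$ with $0<\theta<\lambda_{\min}(H)/\lambda_{\max}(H)$. By the Courant–Fischer theorem, the $i$th largest eigenvalue of $D^{1/2}HD^{1/2}$ lies in $\theta^{i-1}[\lambda_{\min}(H),\lambda_{\max}(H)]$. These intervals are disjoint, so $I-DH$ has distinct real eigenvalues.

Diagonalize $I-DH$ and divide its eigenvalues into $s$ groups of size at most $\lceil n/s\rceil$. For a group $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$, put

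$$\gamma_i=\frac{\lambda_i^q}{\prod_{l\ne i}(\lambda_i-\lambda_l)}.$$

The monic polynomial

$$\det(tI-\Lambda+\mathbf 1\gamma^T)=\prod_l(t-\lambda_l)+\sum_i\gamma_i\prod_{l\ne i}(t-\lambda_l)$$

agrees with $t^q$ at $q$ points, so it equals $t^q$. Hence $(\Lambda-\mathbf 1\gamma^T)^q=0$.

In the original coordinates, these corrections form a matrix $K$ of rank at most $s$ with $(I-DH-K)^{\lceil n/s\rceil}=0$. Choose $\sum_j\xi_j\zeta_j^T=KH^{-1}$, with one term for each group. Then $I-DH-K$ is the error matrix of (2). With $D$ fixed, the simple eigenvalues and their eigenvectors are locally analytic in $H$, and so are the gains. ∎

### 3.1 Decentralized implementation

Distribute $D$ and the pairs $(\xi_j,\zeta_j)$ among the agents. In each iteration, the gradients are summed along a spanning tree and the sum is broadcast. Each agent applies the terms that it holds. A second sum and broadcast gives the update. The total storage and the traffic per link satisfy

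$$S=(2s+1)n,\qquad C\le4n\lceil n/s\rceil. \tag{3}$$

If $S<3n$, the agents can instead sum their Hessians in each run, using $O(n^2)$ numbers per link. Thus traffic $O(n+n^3/(S+n))$ is attainable for every $S$. The gains can be large, and no numerical robustness is claimed for (2).

## 4. OPTIMALITY ANALYSIS

The proof rests on two observations. Stored data create a limited amount of dependence between the agents, and messages can only use it up. A run that uses little of it cannot become half solved unless about $n^2$ numbers are already public.

**Theorem 2.** Every analog scheme satisfies

$$C\ge n,\qquad (S+n)\,C\ge\frac{n^3}{400}.$$

Consequently, the optimal analog traffic is $\Theta(n+n^3/(S+n))$.

**Proof.** For fixed Hessians and $c_1$, the map $c_2\mapsto x^*$ has rank $n$ and factors through the messages. Hence $C\ge n$.

*Step 1: repeated runs.* Let $k=\lfloor8S/n\rfloor+1$. Perform $k$ runs with the same Hessians and separate linear terms. At the end of each run, let agent 1 also announce

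$$z=(x^*,g),\qquad g=H_1x^*-c_1=-(H_2x^*-c_2). \tag{4}$$

Let $\alpha$ consist of $H_1$ and the $k$ linear terms of agent 1, and define $\beta$ likewise for agent 2. A *history* $F$ consists of $\sigma$ and an initial segment of all the messages.

For a tuple $X$ of functions of $(\alpha,\beta)$, let $h(X)$ be the rank of its differential. Write $h(X|F)=h(X,F)-h(F)$. Only finitely many tuples occur, so we may restrict to an open set on which all their ranks are constant. Every history satisfies

$$h(F)\le S+k(C+2n)\le25(S+n)C/n. \tag{5}$$

*Step 2: choice of a run.* Define

$$J(F)=h(\alpha|F)+h(\beta|F)-h(\alpha,\beta|F).$$

Submodularity of rank gives $J\ge0$. Also $J(\sigma)=h(\sigma|\alpha)+h(\sigma|\beta)-h(\sigma)\le S$. Appending a message $\mu$ from agent 1 changes $J$ by $h(\mu|F,\beta)-h(\mu|F)\le0$, and similarly for agent 2. This remains true when other functions are included in the conditioning.

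Some run therefore decreases $J$ by at most $S/k\le n/8$. Fix this run and let $z$ be its pair (4). For any history $F$ within it, $J(F)$ is at most the initial value. Moreover, $J(F,z)$ is at least the final value, since the final history contains $z$. With $w_1=h(z|F,\alpha)$ and $w_2=h(z|F,\beta)$, this gives

$$h(z|F)-w_1-w_2=J(F)-J(F,z)\le n/8. \tag{6}$$

*Step 3: a half-solved history.* By (4), $z$ can be replaced by $x^*$ in the definitions of $w_1$ and $w_2$. At the start of the run both equal $n$, because the history does not involve the current linear terms. At the end both vanish. A message decreases each by at most one.

Hence some history has $\min(w_1,w_2)=p:=\lfloor n/2\rfloor$. The rest of the argument is symmetric, so suppose $w_2=p\le w_1$. By (6),

$$e:=h(z|F)-w_1\le p+n/8. \tag{7}$$

*Step 4: its rank.* Let $\mathcal M$ be a small piece of a level set of $F$. By the constant rank theorem, $\alpha$ is a submersion from $\mathcal M$ onto a manifold of codimension at most $h(F)$. Fix a point of this manifold, and let $\mathcal T$ be its tangent space there.

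On the corresponding fiber, $x^*$ has rank $w_1\ge p$. The fiber therefore contains points $\omega_0,\dots,\omega_p$ whose minimizers $x_0,\dots,x_p$ are affinely independent. Differentiating (4) at $\omega_j$ gives

$$dg-H_1\,dx^*=(dH_1)\,x_j-dc_1.$$

On $T_{\omega_j}\mathcal M$, the left side factors through the image of $dz$, which has dimension $h(z|F)$. It vanishes on the $w_1$-dimensional subspace $dz(\ker d\alpha)$. Its rank is thus at most $e$. Since $d\alpha$ maps onto $\mathcal T$, the linear map

$$d\alpha\longmapsto\big((dH_1)\,x_j-dc_1\big)_{j=0}^p$$

has rank at most $(p+1)e$ on $\mathcal T$.

On the full space, this map has rank $(p+1)n-p(p-1)/2$, because the symmetry of $dH_1$ is the only constraint. Comparing the two ranks and using (7),

$$h(F)\ge(p+1)(n-e)-\frac{p(p-1)}2\ge(p+1)\Big(n-\frac{3p}2-\frac n8\Big)\ge\frac{n^2}{16}.$$

Together with (5), this proves the theorem. ∎

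## 5. DIGITAL NEWTON CONSENSUS

We now drop exactness and differentiability.

**Theorem 3.** Let $\kappa\ge4$, $0<\varepsilon\le\kappa^{-2}$ and $L=\ln(n/\varepsilon)$. There is an absolute constant $c>0$ such that every digital scheme satisfies

$$C\ge c\,n\ln(1/\varepsilon)\,\min\Big\{\sqrt\kappa,\ \Big(\frac{n^2}{(S+n)L^2}\Big)^{1/4}\Big\}. \tag{8}$$

In particular, if

$$(S+n)\kappa^2L^2\le n^2, \tag{9}$$

the optimal traffic is $\Theta(n\sqrt\kappa\ln(1/\varepsilon))$, and this order is attained with no storage.

For comparison, $O(n^2L)$ bits suffice to store $H$ to spectral accuracy $\varepsilon/10$. Agent 2 then only sends a rounded $c_2$, which takes $O(n\ln(1/\varepsilon))$ bits.

### 5.1 Fixed-point form and upper bound

Put $\delta=1/(\sqrt\kappa+1)$ and

$$R_i=(\sqrt\kappa I-H_i)(\sqrt\kappa I+H_i)^{-1},\qquad a_i=(\sqrt\kappa I+H_i)^{-1}c_i. \tag{10}$$

This identifies the admissible Hessians with the symmetric matrices of norm at most $1-2\delta$. Consider the Peaceman–Rachford equations (Lions and Mercier, 1979)

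$$q=R_1p+a_1,\qquad p=R_2q+a_2. \tag{11}$$

They imply $\nabla f_1(p+q)=\sqrt\kappa(p-q)=-\nabla f_2(p+q)$, so $x^*=p+q$.

Write (11) as $w=\Phi(w)$, where $w=(p,q)$. The map $\Phi$ contracts by $1-2\delta$, and its fixed point satisfies $|w^*|\le1$. Starting from $w=0$, each agent computes its half $g_i$ of $g=\Phi(w)-w$. It sends an unbiased random rounding of $g_i$, as in Alistarh et al. (2017). The grid spacing is the largest power of two not exceeding $\max(|g_i|,\delta\varepsilon/10)/\sqrt n$. Both agents set $w^+=w+\tilde g/2$, where $\tilde g$ is the rounded vector. Then

$$\begin{aligned}\mathbb E|w^+-w^*|^2&=\tfrac12|w-w^*|^2+\tfrac12|\Phi(w)-w^*|^2-\tfrac14|g|^2+\tfrac14\mathbb E|\tilde g-g|^2\\&\le(1-\delta)|w-w^*|^2+\delta^2\varepsilon^2/800.\end{aligned}$$

By Markov's inequality, $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice. Each message is an integer vector of norm at most $3\sqrt n$ and an exponent of $O(\ln(\kappa L))$ bits. Under (9), this is $O(n)$ bits. The upper bound follows.

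### 5.2 A random family of costs

Take $H_1=H_2=I$, $c_1=0$ and $c_2$ uniform in the unit ball. A volume comparison gives $2^C(2\varepsilon)^n\ge2/3$. Thus $C\ge n$, and (8) holds whenever the minimum in it is bounded by a constant.

Otherwise, replace $\kappa$ by $\min\{\kappa,n/(L\sqrt{S+n})\}$. We may then assume that (9) holds and that $\delta$ is smaller than any given absolute constant. Set

$$d=\lfloor n/2\rfloor,\qquad \nu=\lfloor\delta d/L\rfloor.$$

We may assume $C\le dL/\delta$, since otherwise there is nothing to prove. Condition (9) implies that $\nu$ is large and that

$$(S+d)L/\delta^2=O(\delta\nu d). \tag{12}$$

All constants in $O(\cdot)$ are absolute. From now on, $h$, $\mathsf H$ and $\mathsf I$ denote differential entropy, discrete entropy and mutual information, in nats. The volume of the unit ball of $\mathbb R^d$ is $V_d$.

Let $U$ be a Haar orthogonal $d\times d$ matrix. Let $\Gamma$ be an independent standard Gaussian matrix conditioned on $\|\Gamma\|_F\le2d$, an event of probability at least $3/4$. Put

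$$P=(1-3\delta)U+\eta\Gamma,\qquad\eta=\delta/(2d),$$

and let $Q$ be an independent copy of $P$. Their singular values lie in $[1-4\delta,1-2\delta]$. Independently, draw $a$ and $b$ uniformly from the ball of radius $2\delta$. The agents hold $\alpha=(P,a)$ and $\beta=(Q,b)$. In (10), choose

$$R_1=\begin{bmatrix}0&P^T\\P&0\end{bmatrix},\quad R_2=\begin{bmatrix}0&Q\\Q^T&0\end{bmatrix},\quad a_1=(0,a),\quad a_2=(b,0),$$

padded with zeros if $n$ is odd. By (11), the minimizer is $z=(u,v)$, where

$$v=Pu+a,\qquad u=Qv+b. \tag{13}$$

In particular, $|u|,|v|\le1$.

These linear terms satisfy $|c_i|\le2\sqrt\kappa$. After rescaling them, the scheme finds $z$ within $2\sqrt\kappa\varepsilon$. Fix a seed for which it does so with probability at least $2/3$ over the family.

**Lemma 1.**

(a) $\mathbb E\ln\det(I-QP)\le0$.

(b) For fixed linearly independent $\varphi_1,\dots,\varphi_\nu$, the density of $(P\varphi_1,\dots,P\varphi_\nu)$ is at most

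$$\big(e^{O(\delta d)}/V_d\big)^\nu\operatorname{vol}(\varphi_1,\dots,\varphi_\nu)^{-d},$$

where $\operatorname{vol}$ is the volume of the spanned parallelepiped.

**Proof.** (a) The determinant is positive because $\|QP\|<1$. The law of $Q$ is invariant under sign changes of its rows, so every nonempty principal minor of $QP$ has mean zero. Thus $\mathbb E\det(I-QP)=1$, and Jensen's inequality applies.

(b) By a linear change of variables and rotational invariance, it suffices to treat the first $\nu$ columns of $P$. Removing the conditioning on $\Gamma$ costs a factor of at most $4/3$.

Condition on the first $j<\nu$ columns of $U$ and $\Gamma$. The next column of $P$ is uniform on a sphere of radius $1-3\delta$ in a space of dimension $l=d-j$, plus independent $N(0,\eta^2I)$ noise. The integral of the $l$-dimensional Gaussian density over this sphere is at most $l/\eta$. Indeed, the unit normal has $\ell^1$ norm at least one, and projection along each coordinate is at most two-to-one.

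The sphere has area $lV_l(1-3\delta)^{l-1}$, and $V_l\ge2^{-j}V_d$. The remaining $j$ coordinates contribute at most $\eta^{-j}$. The conditional density is therefore at most

$$(2/\eta)^\nu(1-3\delta)^{-d}/V_d=e^{O(\delta d)}/V_d.$$

This bound survives averaging, so it also holds given only the earlier columns of $P$. Multiplying over the columns proves (b). ∎

### 5.3 Removing the effect of storage

For side information $G$, define

$$\ell_1(G)=\frac{h(u|G,\alpha)-\ln V_d}{d},\quad \ell_2(G)=\frac{h(v|G,\beta)-\ln V_d}{d},\quad \ell(G)=\frac{h(z|G)-2\ln V_d}{d}.$$

All three are nonpositive. The quantity $\ell_i$ is the logarithmic radius of agent $i$'s uncertainty. Appending a discrete variable $N$ decreases each by at most $\mathsf H(N)/d$.

Every $G$ below has $\mathsf I(\alpha,\beta;G)<\infty$. Since $(P,Q,z)$ has bounded density and bounded support, the entropies involved are finite.

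**Lemma 2.** There is a variable $W$ containing $\sigma$, with $(a,b)$ independent of $(P,Q,W)$, with the following property. If $F$ consists of $W$ and a fixed number of initial bits of the run, then

$$\mathsf I(\alpha,\beta;F)=O(\delta\nu d),\qquad \ell(F)\le\ell_1(F)+\ell_2(F)+\delta. \tag{14}$$

**Proof.** Perform $k=\lfloor S/(\delta d)\rfloor+1$ runs with the same $P,Q$ and independent pairs $(a,b)$. Let $W_j$ contain $\sigma$ and the transcripts and exact solutions of the first $j$ runs.

The map $z\mapsto(a,b)$ has Jacobian $\det(I-QP)$ in absolute value. By Lemma 1(a) and $|u|,|v|\le1$, a new solution reveals at most $2d\ln(1/\delta)$ nats about $(P,Q)$. Its transcript reveals at most $C$ more. The information in any of the histories is thus at most $S+k(C+2d\ln(1/\delta))$, which is $O(\delta\nu d)$ by (12).

Put $\Theta_j=\mathsf I(P;Q|W_j)$. Since $\Theta_0\le S$ and $\Theta_k\ge0$, some $j<k$ satisfies $\Theta_j-\Theta_{j+1}\le\delta d$. Take $W=W_j$ and consider run $j+1$.

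The changes of variables $(P,z)\mapsto(\alpha,u)$ and $(Q,z)\mapsto(\beta,v)$ preserve volume. Also $h(P,Q,z|F)=h(\alpha,\beta|F)-\mathbb E\ln\det(I-QP)$. Expanding $\mathsf I(P;Q|F,z)$ in entropies gives

$$d\,(\ell-\ell_1-\ell_2)(F)=\mathsf I(\alpha;\beta|F)-\mathsf I(P;Q|F,z)+\mathbb E\ln\det(I-QP).$$

By the chain rule, a bit computed from one agent's data and the history cannot increase conditional mutual information. Hence $\mathsf I(\alpha;\beta|F)\le\Theta_j$. Given $z$, equation (13) makes $\alpha$ a function of $P$ and $\beta$ a function of $Q$. Applying the same fact to the remaining bits gives $\mathsf I(P;Q|F,z)\ge\Theta_{j+1}$. Lemma 1(a) completes the proof. ∎

Call such an $F$ a *stage* if $\ell_1(F),\ell_2(F)\ge-2L$.

### 5.4 Estimates of the minimizer

**Lemma 3.** Suppose that $\ell_1(G)\ge-3L$.

(a) Every linear subspace $Z$ of dimension at most $2\nu$ that is determined by $(G,\alpha)$ satisfies

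$$\mathbb E\ln\operatorname{dist}(u,Z)\ge\ell_1(G)-O(\delta).$$

(b) If also $\mathsf I(\alpha;G)=O(\delta\nu d)$, then some such $Z$, of dimension at most $\nu$, satisfies

$$\mathbb E\ln\operatorname{dist}(u,Z)\le\ell(G)-\ell_1(G)+O(\delta).$$

In that case $\ell(G)\ge2\ell_1(G)-O(\delta)$.

**Proof.** (a) Enlarge $Z$ to dimension $j=2\nu$. The integral of $\operatorname{dist}(\cdot,Z)^{-(d-j-1)}$ over the unit ball is at most $dV_jV_{d-j}\le(2d)^{j+1}V_d$. Gibbs' inequality gives

$$d\,\ell_1(G)\le(d-j-1)\,\mathbb E\ln\operatorname{dist}(u,Z)+(j+1)\ln(2d).$$

The claim follows from $\ell_1(G)\ge-3L$ and $\nu L\le\delta d$.

(b) Draw copies $(u_j,v_j)$ of $z$, for $j=0,\dots,\nu$, that are conditionally independent given $(G,\alpha)$. Write $\mathbf u$ and $\mathbf v$ for the two tuples, and put $A=\operatorname{vol}(u_1-u_0,\dots,u_\nu-u_0)$.

If $\mathbf u$ is held fixed and $\alpha$ has its prior law, Lemma 1(b) bounds the density of $(Pu_j+a)_j$ by

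$$e^{O(\delta\nu d)}\,V_d^{-\nu-1}(2\delta)^{-d}A^{-d}.$$

Data processing for relative entropy, together with (12), gives

$$\mathsf I(\alpha;G,\mathbf u)\ge-h(\mathbf v|G,\mathbf u)+(\nu+1)\ln V_d+d\,\mathbb E\ln A-O(\delta\nu d).$$

The left side equals $\mathsf I(\alpha;G)+h(\mathbf u|G)-(\nu+1)h(u|G,\alpha)$. Moreover, $h(\mathbf u,\mathbf v|G)\le(\nu+1)h(z|G)$. Hence

$$\mathbb E\ln A\le(\nu+1)(\ell-\ell_1)+O(\delta\nu)\le\nu(\ell-\ell_1)+O(\delta\nu),$$

where the last step uses $\ell-\ell_1\le3L=O(\delta\nu)$.

The volume $A$ is the product of the distances from each $u_j$ to the affine span of its predecessors. By exchangeability, $\mathbb E\ln A\ge\nu\,\mathbb E\ln\operatorname{dist}(u_\nu,Z)$ for $Z=\operatorname{span}(u_0,\dots,u_{\nu-1})$. Identify $u_\nu$ with $u$. The other copies can be generated from $(G,\alpha)$ and an independent seed. Fixing a seed that does no worse than average proves (b). ∎

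By symmetry, $\ell(F)\ge2\ell_2(F)-O(\delta)$ at every stage. Combining this with (14) gives

$$\ell(F)\le2\ell_1(F)+O(\delta). \tag{15}$$

For a point $\hat z=(\hat u,\hat v)$, put $r(\hat z)=\max(|u-\hat u|,|v-\hat v|)$.

**Lemma 4.** At every stage $F$, there is a list $\hat z_1,\hat z_2,\dots$, determined by $F$ and an independent seed, and a random index $N$ such that

$$\mathbb E\ln N=O(\delta d),\qquad\mathsf H(N)=O(\delta d),\qquad\mathbb E\ln r(\hat z_N)\le\ell_1(F)+O(\delta).$$

**Proof.** Take $Z$ from Lemma 3(b) and put $\varrho=\operatorname{dist}(u,Z)$. By Lemma 3 and (15), $\mathbb E\ln\varrho=\ell_1(F)+O(\delta)$. Thus $B=\lceil\log_2(d/(\delta\varrho))\rceil$ has mean $O(L)$.

Choose an orthonormal basis of $Z$ from $(F,\alpha)$. Round the coordinates of the projection of $u$ onto $Z$ to multiples of $2^{-B}$, and call the resulting point $u^\circ$. Let $X$ consist of $B$ and these coordinates. Then $\mathsf H(X)=O(\nu L)=O(\delta d)$.

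Round $(u^\circ,Pu^\circ+a)$ to multiples of $2^{-B}$, and call the result $\hat z$. It satisfies $r(\hat z)\le(1+2\delta)\varrho$ and $\mathsf H(\hat z)=O(dL)$.

Put $G=(F,X,\hat z)$. Since $(F,X,\alpha)$ determines $\hat z$, we have $\ell_1(G)\ge\ell_1(F)-O(\delta)$. Also $\mathsf I(\alpha;G)=O(\delta\nu d)$, by (12) and (14). Lemma 3 and (15) now give $\ell(G)\ge\ell(F)-O(\delta)$. Therefore

$$\mathsf I(z;\hat z|F)=O(\delta d).$$

Draw the list independently from the law of $\hat z$ given $F$. Let $N$ be the first index with $r(\hat z_N)\le r(\hat z)$. Given $(F,z,\hat z)$, it is geometric with some parameter $q$. If $\hat z$ were conditionally independent of $z$ given $F$, we would have $\Pr(q\le t)\le t$, and so $\mathbb Eq^{-1/2}\le2$. Jensen's inequality and the variational formula for relative entropy give

$$\mathbb E\ln N\le\mathbb E\ln(1/q)\le2\,\mathsf I(z;\hat z|F)+2\ln2.$$

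Finally, comparison with the distribution proportional to $N^{-2}$ gives $\mathsf H(N)\le2\,\mathbb E\ln N+1$. ∎

### 5.5 Progress per block of bits

**Lemma 5.** Let $F$ and $F'=(F,M)$ be stages, where $M$ consists of the next $d$ bits. Then $\ell_i(F)-\ell_i(F')=O(\delta)$ for $i=1,2$.

**Proof.** By symmetry, take $i=1$. Apply Lemma 4 at both stages. This gives estimates $(\hat u,\hat v)$ and $(\hat u',\hat v')$, with indices $N,N'$ and errors $r,r'$. Conditioning on the two seeds changes none of the entropies.

*Step 1: an exceptional subspace.* Form all differences $(\varphi,\psi)$ between an entry of the second list and an entry of the first. Allow every value of $M$ and all indices up to $e^d$. There are at most $e^{3d}$ such candidates, and they are determined by $F$ and the seeds.

Start with $Z=\{0\}$. While $\dim Z<\nu$ and some candidate violates

$$\operatorname{dist}(\varphi,Z)\le e^5|P\varphi-\psi|, \tag{16}$$

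enlarge $Z$ by the first such $\varphi$.

If $P$ were independent of $F$, Lemma 1(b) and a union bound would show that dimension $\nu$ is reached with probability at most $(e^{3d}e^{O(\delta d)}e^{-5d})^\nu\le e^{-\nu d}$. By data processing, the actual probability is at most

$$\frac{\mathsf I(P;F)+\ln2}{\nu d}=O(\delta).$$

Markov's inequality also gives $\Pr(\max(N,N')>e^d)=O(\delta)$. Hence, with probability $1-O(\delta)$, inequality (16) holds for $\varphi=\hat u'-\hat u$ and $\psi=\hat v'-\hat v$.

*Step 2: the estimates are nearly projections.* Put $\tilde u=P^{-1}(\hat v-a)$ and $\tilde u'=P^{-1}(\hat v'-a)$. Their distances from $u$ are at most $r/(1-4\delta)$ and $r'/(1-4\delta)$. Define

$$Y=\operatorname{span}(Z,\hat u,\tilde u),\qquad Y'=\operatorname{span}(Y,\hat u',\tilde u').$$

Let $\pi,\pi'$ be the projections of $u$ onto these subspaces, and $\varrho,\varrho'$ the corresponding distances. Then $\varrho\le r$, $\varrho'\le r'$ and $\varrho'\le\varrho$.

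Given the seeds, $Y$ is determined by $(F,N,\alpha)$ and $Y'$ by $(F',N,N',\alpha)$. Lemmas 3(a) and 4 show that $\mathbb E\ln\varrho$ and $\mathbb E\ln r$ both equal $\ell_1(F)+O(\delta)$. The same holds for the primed quantities. Thus

$$\tau=\delta+\ln(r/\varrho)+\ln(r'/\varrho'),\qquad\Delta=\ln(\varrho/\varrho')$$

are nonnegative, and

$$\mathbb E\tau=O(\delta),\qquad\ell_1(F)-\ell_1(F')=\mathbb E\Delta+O(\delta). \tag{17}$$

*Step 3: small changes.* Suppose that $\tau\le1$ and that (16) holds. By Pythagoras' theorem, $\hat u$ and $\tilde u$ are within $O(\varrho\sqrt\tau)$ of $\pi$. Likewise, $\hat u'$ and $\tilde u'$ are within $O(\varrho\sqrt\tau)$ of $\pi'$. Therefore

$$|P\varphi-\psi|=|P(\hat u'-\tilde u')-P(\hat u-\tilde u)|=O(\varrho\sqrt\tau).$$

Since $Z\subset Y\subset Y'$ and $\hat u\in Y$,

$$\sqrt{\varrho^2-\varrho'^2}=\operatorname{dist}(\pi',Y)\le|\pi'-\hat u'|+\operatorname{dist}(\varphi,Z)=O(\varrho\sqrt\tau).$$

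It follows that $\min(\Delta,1)=O(\tau)$. The excluded events have probability $O(\delta)$, so $\mathbb E\min(\Delta,1)=O(\delta)$.

*Step 4: large changes.* The event $E=\{\Delta>1\}$ has probability $O(\delta)$. Let $M^*$ equal $M$ on $E$ and a blank symbol elsewhere. Then $\mathsf H(M^*)=O(\delta d)$.

The subspace that equals $Y'$ on $E$ and $Y$ elsewhere is determined by $(F,N,N',M^*,\alpha)$ and the seeds. Lemma 3(a) gives

$$\mathbb E\ln\varrho-\mathbb E[\Delta\mathbf 1_E]\ge\ell_1(F)-O(\delta).$$

Hence $\mathbb E[\Delta\mathbf 1_E]=O(\delta)$. With Step 3, this gives $\mathbb E\Delta=O(\delta)$, and (17) proves the lemma. ∎

**Proof of Theorem 3.** We have $u=(I-QP)^{-1}(Qa+b)$, and $b$ is independent of $(W,\alpha,Q)$. Conditioning on $Q$ and using Lemma 1(a),

$$\ell_1(W)\ge\ln(2\delta)\ge-\tfrac12\ln\kappa.$$

The same bound holds for $\ell_2(W)$.

At the end of the run, agent 1 knows $u$ within $2\sqrt\kappa\varepsilon$ with probability at least $2/3$. Conditioning on the success indicator shows that the final value of $\ell_1$ is at most $\frac23\ln(2\sqrt\kappa\varepsilon)+(\ln2)/d$. Since $\varepsilon\le\kappa^{-2}$ and $\kappa$ is large, $\ell_1+\ell_2$ decreases by at least $\frac15\ln(1/\varepsilon)$ during the run.

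Divide the transcript into $\lceil C/d\rceil\le2C/d$ blocks of $d$ bits, padding the last one. Stop at the first block boundary where this decrease has been reached. A block lowers $\ell_1+\ell_2$ by at most $2$, so every boundary up to this one is a stage. Lemma 5 gives

$$\tfrac15\ln(1/\varepsilon)\le O(\delta)\,C/d.$$

Thus $C=\Omega(n\sqrt\kappa\ln(1/\varepsilon))$. The reduction in Section 5.2 gives (8). ∎

## 6. CONSEQUENCES FOR NETWORKS

Divide a network into two nonempty groups, and let the cost of one agent in each group vary. Each group can be simulated by a single agent, so Theorem 2 bounds the traffic across every cut. With Section 3.1, the optimal analog traffic on each link of a tree is $\Theta(n+n^3/(S+n))$, where $S$ is the total storage. The lower bound of Theorem 3 applies to every cut into equal halves, by giving all agents in a half the same cost.

Suppose that each of the $m$ agents retains a fixed number of vectors, as in the model-based design of Guay (2020). An exact analog Newton step on a tree then costs $\Theta(n+n^2/m)$ numbers per link. For a fixed number of agents, this is as costly as sending a Hessian. For $m\ge n$, a constant number of vector exchanges suffices, although each agent stores only $O(n)$ numbers beyond its own cost.

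The digital bound also covers learned preconditioners. Once the linear terms of earlier runs are fixed, any retained state is a function of the Hessians and the seed. Thus (8) holds for the worst-case traffic after a learning period of any length. It applies equally to extremum seeking agents, since an agent that knows its cost can simulate its own measurements.

Finally, under the hypotheses of Theorem 3, suppose that the traffic is at most $Kn\ln(1/\varepsilon)$ with $K<c\sqrt\kappa$. Then (8) forces

$$S+n\ge\frac{c^4n^2}{K^4L^2}.$$

If $K$ and $L$ are polylogarithmic in $n$, the storage must be within polylogarithmic factors of $n^2$.

## 7. CONCLUSION

For quadratic costs and exact, continuously differentiable schemes, the memory–communication trade-off of a Newton step has been determined up to constants on trees. Output of the deadbeat iteration (2), or Hessian exchange when $S<3n$, attains it. For randomized digital two-agent schemes with $\kappa\ge4$ and $\varepsilon\le\kappa^{-2}$, no stored information satisfying (9) improves the order of the traffic. The optimal digital trade-off between that range and full Hessian storage remains open.
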